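# Exact Event-Triggered Leader-Follower Consensus of Nonlinear Agents from an Inexact Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marchand, Andrieu, Bertrand and Piet-Lahanier exclude Zeno behaviour from a nonlinear consensus scheme by adding a constant to its Communication Triggering Condition (CTC), and then guarantee only practical consensus. We show that this CTC can give exact consensus, because the estimators use a wrong model. The graph is connected and undirected, messages are instantaneous, and the constant is small. If the model error is visible along the leader's trajectory, the sign of an explicit graph quantity, when nonzero, decides whether consensus is locally exponential. The favourable sign can be obtained by tuning on every graph. With the exact model, exponential consensus is impossible unless the leader converges to an equilibrium. If the model error is Lipschitz in time and bounded away from zero, a suitably tuned variant with one random weight and an error safeguard gives almost sure exponential consensus from all initial states of the followers, with a positive minimum inter-event time.

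## I. Introduction

In event-triggered control of Multi-Agent Systems (MAS), the simplest protection against Zeno behaviour is a constant term in the triggering threshold. The guarantee obtained in return is convergence to a neighbourhood of consensus [2]–[5].

Exact consensus with a positive minimum inter-event time has been obtained with other ingredients. Timers or dynamic triggering variables are used in [6]–[8], with predictors that reproduce the uncontrolled dynamics exactly. Other schemes use a common sampling clock [9] or relative measurements on each edge [10].

The scheme of Marchand et al. [1] uses none of these. Its agents are nonlinear, and they predict each other's states in open loop with an inaccurate parameter. Two CTCs are given in [1]. The first yields exponential convergence but may be Zeno. The second contains a constant $\xi>0$, is not Zeno, and yields an ultimate bound of order $\sqrt\xi$. This paper asks whether the second CTC really loses exact consensus.

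The answer depends on a mechanism that the Lyapunov analysis does not detect. Near consensus, the model error drives each prediction error up to its threshold, so that each agent behaves as an integrate-and-fire oscillator. The CTC of [1] also contains a cross term, through which a message lowers the thresholds of its receivers. One message can therefore make the whole network communicate at the same instant. The prediction errors are then nearly equal, and the Laplacian cancels their common part.

We prove three results, the first and third for small $\xi$.

1. When the model error is visible, an explicit number $\Lambda$ governs the CTC of [1]. If $\Lambda>0$, consensus is locally exponential. If $\Lambda<0$, the consensus manifold is not even invariant.
2. With the exact model, exponential consensus fails unless the leader converges to an equilibrium.
3. With a regular, non-vanishing model error, equal large error weights, a random cross weight and a safeguard, consensus is global and exponential almost surely. If the leader has bounded velocity, the required model error can be created deliberately.

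To our knowledge, exact consensus has not been obtained before from a constant-threshold broadcast rule with mismatched predictors.

Several ingredients come from other settings. Absorption into simultaneous firing is the mechanism of Mirollo and Strogatz [11]. Contraction of the arc containing all phases is standard for pulse-coupled oscillators [12], and randomisation is used to synchronise them in [13], [14]. The definition of $\Lambda$ is a threshold-contagion criterion in the spirit of [15]. In [16], simultaneous broadcasts of integrators are forced by an explicit additional rule. Here the oscillators are not designed, and they are coupled in both directions to the physical states.

Section II describes the system, Section III states the results and Section IV gives examples. Proofs are in the Appendix.

**Notations.** $|\cdot|$ is the Euclidean or induced norm, $\otimes$ the Kronecker product, and $\lambda_{\max}$ the largest eigenvalue. A left limit is indicated by $t^-$.

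## II. Problem Statement

### A. System description

The leader and the followers obey
$$\dot x_1=f(x_1),\qquad \dot x_i=f(x_i)+Bu_i,\quad i=2,\dots,N, \tag{1}$$
where $x_i\in\mathbb R^n$, $u_i\in\mathbb R^m$, and $f=f(\cdot,\theta)$ is $C^1$. The leader's trajectory is fixed throughout.

The graph has vertex set $\mathcal V=\{1,\dots,N\}$, weights $a_{ij}$ with $a_{ii}=0$, and Laplacian $L=(l_{ij})$. Let $\underline a$ be the smallest positive weight and $\bar l=\max_i l_{ii}$. Let $L_{22}$ be $L$ without its first row and column.

The distance of $\mathbf x=\mathrm{col}(x_i)$ to $\mathcal D=\{x_1=\dots=x_N\}$ is denoted $|\mathbf x|_{\mathcal D}$. With $r_i=x_i-x_1$, one has $|\mathbf x|_{\mathcal D}\le|r|\le\sqrt N|\mathbf x|_{\mathcal D}$.

### B. Estimators and distributed control law

Agent $i$ and its neighbours share an estimate $\hat x_i$. It follows $\dot{\hat x}_i=\hat f(\hat x_i)$ and is reset to $x_i$ when $i$ communicates. In [1], $\hat f=f(\cdot,\hat\theta)$. All agents communicate at $t=0$. We set
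$$e_i=x_i-\hat x_i,\qquad w_i=\sum_j l_{ij}\hat x_j,\qquad u_i=-\kappa Kw_i,\qquad K=B^\top P. \tag{2}$$

The following assumptions hold throughout. They are those of [1], with the model error bounded only along the leader's trajectory.

**Assumption 1.** The graph is connected and undirected. Hence $L_{22}\ge\mu I$ for some $\mu>0$.

**Assumption 2.** There are $P>0$ and $q,\rho>0$ such that, for all $x$,
$$\tfrac{\partial f}{\partial x}(x)^\top P+P\tfrac{\partial f}{\partial x}(x)-\rho K^\top K\le-qP .$$

**Assumption 3.** $f$ and $\hat f$ are $k$-Lipschitz with $k>0$, and $|f(x_1(t))-\hat f(x_1(t))|\le\Delta$ for all $t\ge0$.

The gain is $\kappa=\kappa_1+\kappa_2$, with $\kappa_1>\rho/(2\mu)$ and $\kappa_2>0$.

### C. Communication triggering condition

Agent $i$ communicates as soon as $G_i\ge0$, where
$$G_i=s_i|Ke_i|^2+2\kappa\varrho_i\,|(Kw_i)^\top Ke_i|-\vartheta_i|Kw_i|^2-\xi . \tag{3}$$
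Until Section III-D, $\varrho_i=1$. The other weights satisfy
$$s_i\ge4\kappa l_{ii},\qquad 0\le\vartheta_i\le\min\{2\kappa_2/\lambda_{\max}(L),\ \kappa/l_{ii}\}. \tag{4}$$
We write $s=\max_i s_i$ and $\eta=\sqrt{\xi/s}$.

Messages are instantaneous, and a message may make a neighbour's $G_j$ nonnegative. Such a cascade continues at the same instant, in any order, until all $G_i$ are negative. Since $e_i=0$ implies $G_i<0$, each agent communicates at most once per instant.

**Remark 1.** Rule (3) is the second CTC of [1], with a non-strict inequality. In the notation of that paper, $S_i=s_iK^\top K$, $R_i=2\kappa K^\top K$ and $\sigma_i\Theta_i=\vartheta_iK^\top K$. The bound on $\vartheta_i$ holds whenever $\sigma_i\le1/2$.

The term containing $NM_i$ is printed with a minus sign in the formula for $S_i$ in [1], whereas the inequality from which it is derived has a plus sign. With the plus sign, (4) holds for $s_i$, and $s_i\to\infty$ as the free parameter $b_i$ tends to $0$. The $s_i$ can thus be given any large common value. Our proofs use only (4).

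## III. Exact Consensus

### A. Additional assumptions

Let $\hat\Phi$ be the flow of $\hat f$, and let $g(t)=K\big(f(x_1(t))-\hat f(x_1(t))\big)$.

**Assumption 4 (visible model error).** For every $\delta>0$,
$$\inf_{t\ge0}\ \max_{0\le\sigma\le\delta}\big|K\big(x_1(t+\sigma)-\hat\Phi_\sigma(x_1(t))\big)\big|>0 .$$

For a bounded leader, compactness reduces this to a simple requirement. From no point in the closure of its orbit may the flows of $f$ and $\hat f$ have identical outputs $Kx$ on an initial time interval. In particular, $g$ may vanish or change sign.

**Assumption 5 (non-vanishing model error).** The function $g$ is Lipschitz, and $|g(t)|\ge\gamma>0$ for all $t\ge0$.

Assumption 5 implies Assumption 4, because the vector appearing in the latter equals $\sigma g(t)+O(\sigma^2)$.

### B. Exact consensus with the unmodified CTC

For $S\subset\mathcal V$, let $a_i(S)=\sum_{j\in S}a_{ij}$ and $\pi_i(S)=2\kappa a_i(S)-\vartheta_ia_i(S)^2$. By (4), $\pi_i$ is nondecreasing in $S$ and $\pi_i(S)\ge\kappa a_i(S)$. Define
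$$\Lambda=\min_S\ \max_{i\notin S}\ \big[s_i-s+\pi_i(S)\big], \tag{5}$$
where $S$ ranges over the proper subsets of $\mathcal V$ that contain an agent $j$ with $s_j=s$. If all the $s_i$ are equal, connectivity gives $\Lambda\ge\kappa\underline a>0$.

**Theorem 1.** *Suppose Assumptions 1–4 hold. There are $c,\xi_0>0$ such that the following holds for $0<\xi\le\xi_0$.*

*(i) If $\Lambda>0$ and $|\mathbf x(0)|_{\mathcal D}\le c\sqrt\xi$, all agents communicate at the same instants, these instants are at least $c\sqrt\xi$ apart, and*
$$|\mathbf x(t)|_{\mathcal D}\le k_1e^{-k_2t}|\mathbf x(0)|_{\mathcal D}\qquad\text{for all }t\ge0, \tag{6}$$
*with $k_2=q/4$ and $k_1$ depending only on $N$ and $P$.*

*(ii) If $\Lambda<0$, the solution starting on $\mathcal D$ leaves $\mathcal D$. In particular, (6) fails.*

*(iii) If $\Lambda<0$ and Assumption 5 holds, every solution with $|\mathbf x(0)|_{\mathcal D}\le\sqrt\xi$ is defined for all positive times and satisfies $\limsup_{t\to\infty}|\mathbf x(t)|_{\mathcal D}\ge c\,\xi$.*

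*Proof.* See Appendix B.

Estimate (6) is the one proved in [1] for the first CTC, on the possibly bounded domain of its solutions. Here it holds for the second CTC, on a ball whose radius has the same order in $\xi$ as the ultimate bound of [1].

### C. Failure with the exact model

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\hat f=f$, and let $\xi>0$ be arbitrary. If (6) holds, for some $k_1,k_2>0$, for all initial states of the followers near $x_1(0)$, then every solution of $\dot z=\frac{\partial f}{\partial x}(x_1(t))z$ decays exponentially. In particular, $x_1(t)$ converges to an equilibrium.*

*Proof.* See Appendix C.

For a periodic or chaotic leader, a model error is therefore necessary for (6).

### D. Global exact consensus

Let Assumption 5 hold and take all the $s_i$ equal to $s$. We modify the CTC in two ways.

- After each of its communications, agent $i$ draws $\varrho_i\in\{1,M\}$ with an independent fair coin, where $M=8N\bar l/\underline a$.
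- Agent $i$ also communicates when $|e_i|$ reaches $\bar e=\gamma/(4k|K|)$.

The second rule controls the component of $e_i$ in $\ker K$, and it acts only during the transient. The agents use no clock or timer.

**Theorem 3.** *Suppose Assumptions 1–3 and 5 hold. There is $s_0$ such that, for every $s\ge s_0$, there are $\xi_0,c,C>0$ with the following properties. For $0<\xi\le\xi_0$ and all initial states of the followers:*

*(i) The solution is defined for all positive times. The inter-event times of each agent have a positive lower bound, and are eventually at least $c\sqrt\xi$.*

*(ii) Almost surely, all agents eventually communicate at the same instants.*

*(iii) There is a random variable $Z$ with $\mathbb E Z^2\le C$ such that*
$$|\mathbf x(t)|_{\mathcal D}\le Z\,e^{-qt/4}|\mathbf x(0)|_{\mathcal D}\qquad\text{for all }t\ge0 .$$

*Proof.* See Appendix D.

The designer can enforce Assumption 5 without knowing $\theta$.

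**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $B\ne0$ and $\dot x_1$ is bounded. Suppose, as in [1], that $f(\cdot,\theta)$ and $f(\cdot,\hat\theta)$ are $k$-Lipschitz and differ by at most $\Delta$. Choose $b\in\mathbb R^m$ with $|KBb|>|K|\Delta$, and let $\hat f=f(\cdot,\hat\theta)-Bb$. Then Theorems 1 and 3 apply, even if $\hat\theta=\theta$.*

*Proof.* Such a $b$ exists because $KB=B^\top PB\ne0$. Assumption 3 holds with $\Delta+|Bb|$ in place of $\Delta$. The function $g$ is Lipschitz, and $|g|\ge|KBb|-|K|\Delta>0$. ∎

**Remark 2.** The value of $\xi_0$ obtained for Theorem 3(iii) is exponentially small in $s$, so that result is qualitative. Delays are not covered by any of the theorems, and the case $\Lambda=0$ is left open.

## IV. Examples

*Oscillators.* Let $f(x,\theta)=\theta\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)x$ and $B=(0,1)^\top$, with $\theta,\hat\theta>0$, $x_1(0)\ne0$ and equal $s_i$. Assumption 2 follows from controllability. If $\hat\theta\ne\theta$, the true and predicted outputs are nonzero sinusoids of different frequencies, so Assumption 4 holds. Thus (6) holds locally, for small $\xi$, with every wrong frequency. By Theorem 2, it fails for every $\xi$ with the right frequency.

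*The network simulated in [1].* With unit weights and the parameters used there, $2\kappa=10.2$ and $(s_2,s_5)\approx(1219,108)$, or $(135,46)$ with the printed sign. In both cases, $S=\mathcal V\setminus\{5\}$ gives $\Lambda\le s_5-s_2+2\kappa<0$. This is consistent with the residual error reported there.

*The role of the coins.* Take $N=2$, $n=m=1$, $f\equiv1$, $\hat f\equiv0$, $B=P=a_{12}=1$, $s_i=s$, $\vartheta_i=0$ and $\varrho_i=1$. Let $d=\sqrt{\xi/(s+\kappa)}<2/\kappa$. If $|w_2|=d/2$, both thresholds equal $d$, while $\dot e_1=1$ and $\dot e_2=1-\kappa w_2$. With suitably initialised estimators, the agents communicate alternately every $d/2$ time units, each message reverses the sign of $w_2$, and $r_2$ oscillates forever. The deterministic closed loop thus has orbits that never synchronise.

## V. Conclusion

A constant in the triggering threshold need not prevent exact consensus. In the scheme of [1], a visible model error produces communications, and the cross term can make them simultaneous. This gives local exponential consensus when $\Lambda>0$ and $\xi$ is small, and a global almost sure result for a randomised variant under a non-vanishing model error. Two natural next questions are the effect of delays and the graphs on which the deterministic rule converges from almost every initial state.

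## Appendix

### A. Preliminary lemmas

We use the scaled variables
$$v_i=\frac{Kr_i}{\eta},\qquad y_i=\frac{Ke_i}{\eta},\qquad \omega_i=\frac{Kw_i}{\eta},\qquad V=\frac1{\eta^2}\sum_i r_i^\top Pr_i .$$
With $\mathbf L=L\otimes I_m$, one has $\omega=\mathbf L(v-y)$ and
$$G_i/\eta^2=s_i|y_i|^2+2\kappa\varrho_i|\omega_i^\top y_i|-\vartheta_i|\omega_i|^2-s .$$
We have $G_i\le0$ between communications and at left limits. We have $G_i\ge0$ when (3) makes agent $i$ communicate. The lemmas allow any $\varrho_i\in[1,M]$, with or without the safeguard $\bar e$.

In Appendices A, B and D, the constants $c,C$ and those in $O(\cdot)$ do not depend on $\xi$, on time, on the coins or on the followers' initial states. **When all the $s_i$ are equal, they do not depend on $s$ either.** How small $\eta$ must be may depend on $s$.

**Lemma 1.** *On the domain of the solution,*
$$\dot V\le-qV+2\kappa v^\top\mathbf Ly, \tag{7}$$
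$$V(t)\le e^{-qt/2}V(0)+C,\qquad |y|+|\omega|\le C(1+\sqrt V). \tag{8}$$

*Proof.* The first step follows [1]. Assumption 2 gives $\dot V\le-qV+\rho|v|^2-2\kappa v^\top\omega$. Since $v_1=0$, we have $\rho|v|^2\le2\kappa_1v^\top\mathbf Lv$. Hence $\dot V\le-qV+Q$, where
$$Q=-2\kappa_2v^\top\mathbf Lv+2\kappa v^\top\mathbf Ly .$$
This proves (7). With $p=v-y$,
$$Q=-2\kappa_2p^\top\mathbf Lp+2(\kappa_1-\kappa_2)\omega^\top y+2\kappa_1y^\top\mathbf Ly .$$
Now $p^\top\mathbf Lp\ge|\omega|^2/\lambda_{\max}(L)$ and $y^\top\mathbf Ly\le2\sum_il_{ii}|y_i|^2$. Using (4) and $G_i\le0$, we get
$$Q\le Ns-4\kappa_2\sum_il_{ii}|y_i|^2 .$$
Thus $\dot V\le-qV+Ns$. Since also $Q\ge-C|v|^2-C|v||y|$, we get $|y|\le C(\sqrt s+|v|)$. This proves (8) with constants that are uniform for bounded $s$.

If all the $s_i$ equal a large $s$, then $G_i\le0$ gives $|y|^2\le N+C(|v|^2+|y|^2)/s$. Hence $|y|^2\le2N+CV/s$. By (7) and Young's inequality,
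$$\dot V\le-\tfrac34qV+C|y|^2\le-\tfrac12qV+C .$$
So (8) holds uniformly in $s$. The bounds persist during cascades, which only set some $y_i$ to zero. ∎

**Lemma 2 (locking).** *Let Assumption 4 hold and $\Lambda>0$. There is $c_0>0$ such that the following holds for small $\eta$. If $e(t_0)=0$ and $V(t_0)\le c_0$, then after $t_0$ all agents communicate at the same instants, these instants are at least $c\eta$ apart, and $\dot V\le-qV/2$.*

*Proof.* Let $t_1$ be the next communication instant, and let $\zeta=\sqrt{V(t_0)}\le1$. Fix a small $\delta\le\min\{1,1/s\}$ and consider $t_0\le t<\min\{t_1,t_0+\delta\}$.

The differences $\hat r_i=\hat x_i-\hat x_1$ satisfy $\hat r(t_0)=r(t_0)$, $|\dot{\hat r}|\le k|\hat r|$ and $|\dot r|\le k|r|+C|\hat r|$. So both $r$ and $\hat r$ stay within $C\delta|r(t_0)|$ of $r(t_0)$. Since $e_i-e_1=r_i-\hat r_i$, it follows that
$$y_i=y_1+O(\delta\zeta),\qquad\omega_i=O(\zeta),\qquad \zeta\le C\sqrt{V(t)} .$$
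As $\mathbf Ly$ depends only on the differences $y_i-y_1$, (7) gives $\dot V\le-(q-C\delta)V\le-qV/2$.

From $|\dot e_1|\le\Delta+k|e_1|$ we get $|e_1|\le C(t-t_0)$. Hence $|e_i|\le C\delta$, and the safeguard is inactive. Moreover $|y_1|\le C$, because $G_1\le0$. But $e_1(t)=x_1(t)-\hat\Phi_{t-t_0}(x_1(t_0))$, so Assumption 4 forces $t_1\le t_0+\delta$ when $\eta$ is small.

Put $\bar y=y_1(t_1^-)$. Suppose the agents of a set $S$ have already communicated at $t_1$, and let $i\notin S$. Then $\omega_i=-a_i(S)\bar y+O(\zeta)$. Since $s\delta\le1$,
$$G_i/\eta^2=\big[s_i+\pi_i(S)+2\kappa(\varrho_i-1)a_i(S)\big]|\bar y|^2-s+O(\zeta). \tag{9}$$

First take $S=\emptyset$. An agent with $s_i=s$ has $G_i\le0$, and the first agent $j$ to communicate has $G_j\ge0$. Therefore
$$s|\bar y|^2=s+O(\zeta),\qquad s_j=s+O(\zeta).$$
For small $c_0$ this forces $s_j=s$.

Next let $S$ be any proper set containing $j$. By (5) and (9), some $i\notin S$ has $G_i/\eta^2\ge\Lambda-O(\zeta)>0$. The cascade therefore reaches every agent. When the $s_i$ are equal, $\Lambda\ge\kappa\underline a$, so $c_0$ does not depend on $s$.

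Finally, $|\bar y|\ge1/2$ and $|e_1|\le C(t-t_0)$ give $t_1-t_0\ge c\eta$. The hypotheses hold again at $t_1$, and the lemma follows by induction. ∎

Under Assumption 5, define the direction $\nu=g/|g|$ and the rescaled time
$$\tau(t)=\frac1\eta\int_0^t|g(t')|\,dt' .$$
The *age* $h_i$ is the $\tau$-time elapsed since agent $i$ last communicated. The functions $\nu$ and $1/|g|$ are bounded and Lipschitz.

**Lemma 3 (integrate and fire).** *Let Assumption 5 hold, and suppose $V\le C$ from time $t_0$ on. Let $\eta$ be small and let agent $i$ communicate at some $t'\ge t_0$. From $t'$ on, its inter-event times lie in $[c\eta,C\eta]$, its safeguard is inactive, and*
$$y_i=h_i\nu+O(\eta). \tag{10}$$

*Proof.* By Lemma 1, $y$ and $\omega$ are bounded after $t_0$. Between communications,
$$\dot e_i=(f-\hat f)(x_i)+\hat f(x_i)-\hat f(\hat x_i)+Bu_i, \tag{11}$$
with $u_1=0$. Hence
$$|\dot e_i|\le\Delta+k|e_i|+C\eta,\qquad|K\dot e_i-g|\le k|K||e_i|+C\eta. \tag{12}$$
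Until the next communication of $i$, and for $t-t'\le1$, it follows that $|e_i|\le C(t-t')$ and
$$Ke_i(t)=\nu(t)\int_{t'}^t|g|+O\big((t-t')^2+\eta(t-t')\big).$$
Since $|Ke_i|\le C\eta$ and $|g|\ge\gamma$, the next communication occurs within time $C\eta$. This gives (10) and $|e_i|\le C\eta<\bar e$. At that communication, $G_i\ge0$ gives $|y_i|^2+C|y_i|\ge1$. So $|y_i|\ge c$, which takes a time at least $c\eta$. ∎

### B. Proof of Theorem 1

*(i)* Apply Lemma 2 with $t_0=0$.

*(ii)* Let $S^*$ attain the minimum in (5). By monotonicity of $\pi_i$,
$$s_i-s+\pi_i(S)\le\Lambda<0\qquad\text{for all }S\subset S^*,\ i\notin S^*. \tag{13}$$
The proof of Lemma 2 does not use the sign of $\Lambda$ up to (9). On $\mathcal D$ it applies with $\zeta=0$ and gives $|\bar y|=1$. By (9) and (13), the first cascade stays inside $S^*$.

After that cascade, the $y_j$ are not all equal, and $\omega_i=-\sum_{j\ge2}l_{ij}(y_j-y_1)$. Since $L_{22}$ is invertible, some follower has $Kw_i\ne0$. The matrix $B$ is injective on the range of $K=B^\top P$, so $\dot r_i\ne0$.

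*(iii)* By Lemma 1, $V\le C$. Lemma 3 therefore applies from $t=0$, and the solution is defined for all positive times.

Let $\eta\le\delta\le1$, and suppose that $|r(t)|\le\delta\eta^2$ for all large $t$. We obtain a contradiction when $\delta$ is a small constant. All times below are large.

Integrate $\dot r_i=f(x_i)-f(x_1)-\kappa BKw_i$ over an interval $I$ of length at most $\eta$. This gives $\int_I\omega_i\,dt=O(\delta\eta)$ for $i\ge2$. Inverting $L_{22}$ gives $\int_I(y_i-y_j)\,dt=O(\delta\eta)$ for all $i,j$. By (10),
$$\int_I(h_i-h_j)\,dt=O(\delta\eta). \tag{14}$$

Lemma 3 provides an interval of length $c\eta$ without any communication. On it the differences $h_i-h_j$ are constant, so they are $O(\delta)$ by (14). They remain so until the next communication instant $t_1$.

At $t_1^-$ we thus have $y_i=h_1\nu+O(\delta)$ and $\omega_i=O(\delta)$. An agent with $s_i=s$ has $G_i\le0$, and the first agent $j$ to communicate has $G_j\ge0$. Hence all ages equal $1+O(\delta)$.

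Take $I=[t_1,t_1+\sqrt\delta\,\eta]$. At any stage during $I$, let $S$ be the set of agents that have communicated at or after $t_1$. Then $y_i=O(\sqrt\delta)$ for $i\in S$, and $y_i=\nu+O(\sqrt\delta)$ for $i\notin S$. So, for $i\notin S$,
$$G_i/\eta^2=s_i-s+\pi_i(S)+O(\sqrt\delta).$$
By (13), for small $\delta$, no agent outside $S^*$ can be the first such agent to communicate in $I$. Hence none does.

For $i\notin S^*$ we then have $h_i-h_j\ge1/2$ on $I$. The integral in (14) is at least $\sqrt\delta\,\eta/2$, which is a contradiction for small $\delta$. Thus $\limsup|r|\ge\delta\eta^2=\delta\xi/s$. ∎

### C. Proof of Theorem 2

Write $J(t)=\frac{\partial f}{\partial x}(x_1(t))$, so that $|J|\le k$. Let $L_{22}\phi=\lambda\phi$ with $\phi\ne0$, and take $r_i(0)=\epsilon\phi_iz_0$ for an arbitrary $z_0$.

On any bounded time interval, $e_i$ and $w_i$ are $O(\epsilon)$. So, for small $\epsilon$, no communication occurs there after $t=0$. As $\epsilon\to0$, we have $(\hat x_i-x_1)/\epsilon\to\phi_iz$ and $r_i/\epsilon\to\phi_i\chi$, where
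$$\dot z=Jz,\qquad\dot\chi=J\chi-\kappa\lambda BKz,\qquad z(0)=\chi(0)=z_0 .$$
By (6), $|\chi(t)|\le Ce^{-k_2t}$ for all $t$. Integrating the second equation gives $\big|\int_t^{t+\delta}Kz\big|\le Ce^{-k_2t}$ for $\delta\le1$. Hence
$$|Kz(t)|\le C\delta^{-1}e^{-k_2t}+C\delta|z(t)| .$$
Let $W=z^\top Pz$. For a small fixed $\delta$, Assumption 2 yields
$$\dot W\le-qW+\rho|Kz|^2\le-\tfrac q2W+C\delta^{-2}e^{-2k_2t}.$$
So $z$ decays exponentially. Since $z=\dot x_1$ is one of these solutions, $x_1$ converges, and its limit is an equilibrium. ∎

### D. Proof of Theorem 3

We take $s\ge2$ large, and then $\eta\le s^{-2}$ small. Steps 1–3 hold for every sequence of coins.

**Step 1: the transient.** By Lemma 1, $r$, $Ke_i$ and $Kw_i$ are bounded. The safeguard gives $|e_i|\le\bar e$, so $\dot e_i$ is bounded by (11). A communication requires either $|e_i|=\bar e$ or
$$s|Ke_i|^2+2\kappa M|Kw_i||Ke_i|\ge\xi .$$
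Inter-event times therefore have a positive lower bound, and the solution is defined for all positive times.

Let $T_0\ge0$ be the first time at which $e^{-qT_0/2}V(0)\le1$. After $T_0$ we have $V\le C$ and $|Ke_i|\le C\eta$. By (12) and the choice of $\bar e$, we also have $|K\dot e_i-g|\le\gamma/2$. Every agent must therefore communicate in $[T_0,T_0+C\eta]$. Lemma 3 then applies to all agents, which proves (i).

**Step 2: averaging.** Let $t\ge T_0+1$. At a communication of agent $i$, the inequalities $G_i\ge0$ and $G_i(t^-)\le0$ give $|y_i|^2=1+O(1/s)$. By (10), every inter-event interval has $\tau$-length
$$\ell\in[\ell_-,\ell_+],\qquad\ell_\pm=1\pm C/s . \tag{15}$$
Since $\sum_i(\mathbf Lv)_i=0$, inequality (7) gives
$$V(t+1)\le e^{-q}V(t)+2\kappa\sum_i\int_t^{t+1}\varphi_i^\top\big(y_i-\tfrac12\nu\big)\,dt',$$
where $\varphi_i(t')=e^{-q(t+1-t')}(\mathbf Lv)_i(t')$. Because $\dot r=O(\eta)$, the function $\psi_i=\varphi_i^\top\nu/|g|$ and its Lipschitz constant are $O(1)$.

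Use (10) and $dt'=\eta\,dh_i/|g|$. A complete inter-event interval of agent $i$ contributes
$$\eta\int_0^\ell\psi_i\,\big(h-\tfrac12\big)\,dh+O(\eta^2)=O\big(\eta|\ell-1|+\eta^2\big)=O(\eta/s).$$
There are $O(1/\eta)$ such intervals, and the two incomplete ones contribute $O(\eta)$. Hence $V(t+1)\le e^{-q}V(t)+C/s$. For a deterministic time $T_1=T_0+C\log s$, we obtain
$$V(t)\le C/s\le c_0\qquad\text{for all }t\ge T_1. \tag{16}$$
By Lemma 2, it now suffices that all agents communicate at the same instant once after $T_1$.

**Step 3: the length of an interval.** Put $\beta=\kappa/s$ and $p_i=\sum_ja_{ij}(h_i-h_j)$. By (10) and (16), $\omega_i=-p_i\nu+O(s^{-1/2})$ after $T_1$.

Suppose that agent $i$ communicates at time $t$, ending an interval of $\tau$-length $\ell$. At $t^-$, using (15),
$$\frac{G_i}{2\xi}=\ell-1+\beta\Big(\varrho_i|p_i|-\frac{\vartheta_i}{2\kappa}p_i^2\Big)+O(s^{-3/2}).$$
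By (4), $\vartheta_i|p_i|\le\kappa(1+C/s)$. Since $G_i(t^-)\le0$,
$$\ell\le1-\tfrac12\beta\varrho_i|p_i|+Cs^{-3/2}. \tag{17}$$
If $i$ starts the cascade at $t$, then $G_i(t^-)=0$, and so
$$\ell\ge1-\beta\varrho_i|p_i|-Cs^{-3/2}. \tag{18}$$

**Step 4: coins that synchronise the communications.** Call a *round* a list $(\tau_i)$ of communication times on the $\tau$ scale, one for each agent and all after $T_1$, whose spread satisfies
$$D=\tau_+-\tau_-\le1-\frac1{2N},\qquad\tau_-=\min_i\tau_i,\quad\tau_+=\max_i\tau_i .$$

A round begins within time $C\eta$ of any instant after $T_1$. Indeed, among $N+1$ successive communications, two come from the same agent. So two consecutive communications are separated by at least $\ell_-/N$. Consider the first such silent period. The first communications of the agents after it have spread at most $\ell_+-\ell_-/N$, which is less than $1-1/(2N)$ for large $s$.

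Let $\delta_0=\underline a/(8\bar l)$. Call the coin tossed by agent $i$ at $\tau_i$ *good* if
$$\varrho_i=1\ \text{ when }\tau_i-\tau_-<\delta_0,\qquad\varrho_i=M\ \text{ otherwise}.$$
The good value is determined before the toss. Suppose all $N$ coins of a round are good. Let $\tau_i'$ be the next communication times, with extremes $\tau'_\pm$ and spread $D'$. By (15), $\tau'_->\tau_+$ and $D'\le D+C/s$.

*The earliest agent.* Let $i$ start the cascade at $\tau_-'$. By (15), $\tau_i\le\tau_-+C/s$, so $\varrho_i=1$. Just before $\tau'_-$ we have $h_i-h_j=\tau_j-\tau_i$, so $|p_i|\le\bar lD$. By (18),
$$\tau_-'\ge\tau_-+1-\beta\bar lD-Cs^{-3/2}. \tag{19}$$

*The latest agents.* Suppose $D'>0$. By connectivity, some agent $i$ with $\tau_i'=\tau_+'$ has a neighbour $j$ with $\tau_j'<\tau_+'$. Just before $\tau_+'$, we have $h_i\ge\ell_-$ and $h_j\le D'$, and every age is at most $\ell_+$. Hence $p_i\ge\underline a(1-D)-C/s$. By (17),
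$$\tau_+'\le\tau_++1-\tfrac12\beta\varrho_i\,\underline a(1-D)+Cs^{-3/2}. \tag{20}$$
Also, (15) gives $\tau_i\ge\tau_+-C/s$ for this agent.

There are two cases.

- If $D\ge2\delta_0$, then $\varrho_i=M$. So $\frac12\varrho_i\underline a(1-D)\ge2\bar l$, while $\bar lD\le\bar l$.
- If $D<2\delta_0$, then $D\le1/4$. So $\frac12\varrho_i\underline a(1-D)\ge\frac38\underline a$, while $\bar lD\le\frac14\underline a$.

Subtracting (19) from (20), we find in both cases, for large $s$,
$$D'=0\qquad\text{or}\qquad D'\le D-\beta\underline a/10 .$$
In particular, $(\tau_i')$ is again a round. After at most $n_0=\lceil10/(\beta\underline a)\rceil$ successive rounds of good coins, all agents communicate at the same instant.

**Step 5: probability estimates.** Let $T^*$ be the first instant after $T_1$ at which all agents communicate. Step 4 takes a time at most $Cs\eta$. Conditionally on the past, it succeeds with probability at least $2^{-Nn_0}$. Therefore
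$$\mathbb P\big(T^*>T_1+jCs\eta\big)\le(1-2^{-Nn_0})^j,\qquad j\ge0 .$$
So $T^*$ is almost surely finite. With (16) and Lemma 2, this proves (ii). For fixed $s$ and small enough $\eta$, the same bound gives $\mathbb E\,e^{q(T^*-T_1)/2}\le2$.

If $V(0)\le c_0$, then (iii) follows from Lemma 2 applied at $t_0=0$. Otherwise, $1\le Ce^{-qT_0/2}V(0)$. For $t\le T_0$, (8) then gives $V(t)\le Ce^{-qt/2}V(0)$. For $t\ge T_0$, (8) and Lemma 2 give
$$V(t)\le C\min\{1,e^{-q(t-T^*)/2}\}\le Ce^{q(T^*-T_0)/2}\,e^{-qt/2}V(0).$$
Take $Z^2=Ce^{q(T^*-T_0)/2}$. Since $T_1-T_0=C\log s$, its expectation is bounded independently of $\xi$ and of the followers' initial states. This proves (iii). ∎
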